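# Generic Uniqueness and Equilibrium in One-Dimensional Monotone Games with Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with incomplete information in which choices lie in compact intervals, utilities are continuous, optimal choices are unique, and each opponent's choice is a strategic complement or a strategic substitute. It is commonly believed that the players' beliefs about the parameters lie in given closed sets. No choice is assumed to be dominant for any parameter. The rationalizable choices are bounded by an iterative procedure that raises a lower bound and lowers an upper bound. We run this procedure with its two starting points exchanged and prove a dichotomy. If the bounds end up in their natural order, then a generic belief hierarchy, in the sense of Baire category, has a unique rationalizable choice. Otherwise, for some player and parameter, one nondegenerate interval of choices is rationalizable under every hierarchy. In the first case we determine the smallest robust refinement of rationalizability. In both cases we classify, up to meager sets, the Borel strategy profiles that satisfy the equilibrium condition at generic hierarchies. As an application, linear Cournot competition with four or more firms and small positive demand uncertainty has no Borel equilibrium on the space of all hierarchies.

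## 1 Introduction

In games with strategic complements or substitutes (Bulow, Geanakoplos and Klemperer, 1985), rational behavior can be bounded by iterating best replies from the extreme choices. For complements, see Milgrom and Roberts (1990) and Vives (1990), and Van Zandt (2010) for general type spaces. Van Sloun (2025) gives such a procedure when each player's belief about the parameters is only known to lie in a given set, in the spirit of Battigalli and Siniscalchi (2003). Its outcome is an interval of choices for each parameter.

This interval may be wide for two different reasons. Each belief hierarchy may determine a single choice, with different hierarchies determining different choices. Or many choices may remain even after the whole hierarchy has been specified. Only in the second case is there a real problem of selection. We ask which case a given game falls in.

Weinstein and Yildiz (2007) answered this question for finite games in which every choice is strictly dominant for some parameter. Under this richness assumption, generic hierarchies have a unique rationalizable choice, and every rationalizable choice of a type is uniquely rationalizable for nearby types. As in Carlsson and van Damme (1993), uniqueness spreads from the types with a dominant choice. Models with bounded uncertainty about costs or demand often have no such types.

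Three papers that drop richness are closest to ours. Penta (2013) obtains a structure theorem by starting from choices that are uniquely rationalizable for some type. Chen, Takahashi and Xiong (2022) characterize robust refinements, the structure theorem and generic uniqueness in arbitrary finite games, through a recursion on collections of sets of choices. They also treat Cournot competition. Weinstein and Yildiz (2011) consider interval choice sets and describe the sensitivity of a given equilibrium to higher-order beliefs.

In this paper we answer the question for games with interval choice sets, continuous utilities, unique optimal choices, any pattern of complements and substitutes, and arbitrary closed sets of parameter beliefs. The answer is read off from van Sloun's procedure, started with the lower bound at the highest choice and the upper bound at the lowest choice. Call the limits $a$ and $b$.

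Theorem 1 shows that rationalizable choices are generically unique if and only if $a\le b$. The difficulty is that no type with a unique choice is available to start from, so such types have to be produced. Theorem 2 shows that, when $a\le b$, the choices that nearby types can select are exactly those that survive elimination started from $[a,b]$. Theorem 3 drops the condition $a\le b$. It shows that the Borel strategy profiles satisfying the equilibrium condition at generic hierarchies correspond, up to meager sets, to the intervals that the procedure restores after their endpoints are exchanged.

With substitutes there may be no such interval, and then no Borel equilibrium exists. Simon (2003) and Hellman (2014) constructed games without measurable equilibria, and Friedenberg and Meier (2017) studied nonexistence on universal type spaces. We find the same failure, caused by a parity obstruction as in Hellman's example, in the linear Cournot model.

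Several of our tools are borrowed. Replacing the tail of a hierarchy is the method of Weinstein and Yildiz (2007). Treating substitutes through pairs of bounds is the method of coupled fixed points (Guo and Lakshmikantham, 1987). The condition $a\le b$ resembles the splitting and mixing conditions for monotone Markov processes of Dubins and Freedman (1966) and Hopenhayn and Prescott (1992). The main new steps are the doubling argument of Lemma 6 and the classification in Theorem 3.

Section 2 defines the model, and Section 3 states the assumptions and results. Section 4 applies them to an investment game and to Cournot competition. Section 5 concludes. The appendix contains the proofs.

## 2 Point Rationalizability and Belief Hierarchies

### 2.1 Game with Incomplete Information

For a compact metric space $X$, let $\Delta(X)$ be the set of Borel probability measures on $X$ with the weak topology.

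**Definition 1.** A game consists of:

1. players $i=1,\dots,n$, where $n\ge2$, with choice sets $C_i=[\underline c_i,\bar c_i]$;
2. nonempty compact metric spaces $\Theta_0,\Theta_1,\dots,\Theta_n$ of parameters;
3. continuous utility functions $u_i(\theta,c)$, where $\theta=(\theta_0,\dots,\theta_n)$ and $c=(c_1,\dots,c_n)$;
4. nonempty closed sets $M_i\subseteq\Delta(\Theta_{-i})$ of parameter beliefs, where $\Theta_{-i}=\Theta_0\times\prod_{j\ne i}\Theta_j$.

Player $i$ observes $\theta_i$, and nobody observes $\theta_0$. Any parameter set may be a singleton. A *composite belief* of player $i$ is a measure in $\Delta(\Theta_{-i}\times C_{-i})$ whose marginal on $\Theta_{-i}$ lies in $M_i$. A choice is *optimal* for $\theta_i$ and a composite belief if it maximizes expected utility.

### 2.2 Belief Hierarchies

**Definition 2.** Let $T_i^0=\Theta_i$. For $k\ge1$, let $H_i^k$ be the set of measures in $\Delta(\Theta_0\times T_{-i}^{k-1})$ whose marginal on $\Theta_{-i}$ lies in $M_i$, and let $T_i^k=\Theta_i\times H_i^k$. A *hierarchy* is a sequence $h_i=(h_i^1,h_i^2,\dots)$ in $\prod_kH_i^k$ in which each $h_i^{k+1}$ projects to $h_i^k$. The set of hierarchies, with the product topology, is $H_i$. The set of *types* is $T_i=\Theta_i\times H_i$.

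The space $H_i$ is nonempty, compact and metrizable. By Kolmogorov's extension theorem, as in Mertens and Zamir (1985), it is canonically homeomorphic to the set of measures in $\Delta(\Theta_0\times T_{-i})$ whose marginal on $\Theta_{-i}$ lies in $M_i$. We identify the two. Two types *agree to order $k$* if they have the same projection on $T_i^k$. If $t_i^k$ agrees with $t_i$ to order $k$ for every $k$, then $t_i^k\to t_i$.

A statement about types holds *generically* if there are dense $G_\delta$ sets $G_i\subseteq H_i$ such that it holds on $\Theta_i\times G_i$ for every $i$. Genericity thus concerns the hierarchy only, and covers all parameters at once.

### 2.3 Point Rationalizability and Equilibrium

A *strategy profile* $\sigma$ consists of Borel maps $\sigma_i:T_i\to C_i$. A hierarchy and a strategy profile together induce a composite belief, so we can speak of a choice being optimal for a type against $\sigma$. A *rule* $x$ consists of continuous maps $x_i:\Theta_i\to C_i$. We view it as a strategy profile that ignores hierarchies. The constant rules at the endpoints are $\underline c$ and $\bar c$. Inequalities between profiles are pointwise.

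**Definition 3.** Let $R_i^0(t_i)=C_i$. Let $R_i^{k+1}(t_i)$ be the set of choices that are optimal for $t_i$ against some strategy profile $\beta$ with $\beta_j(t_j)\in R_j^k(t_j)$ for all $j\ne i$ and all $t_j$. The *point rationalizable* choices of $t_i$ are $R_i(t_i)=\bigcap_kR_i^k(t_i)$.

For rules $x\le y$, *elimination started from $[x,y]$* means the same procedure with $[x_i(\theta_i),y_i(\theta_i)]$ as the set in round $0$. Optimality is still over all of $C_i$.

The next definition is adapted from Weinstein and Yildiz (2007) and Chen, Takahashi and Xiong (2022).

**Definition 4.** A *robust refinement* is a profile of correspondences $Q_i\subseteq R_i$ with nonempty values and closed graphs. A choice $c_i$ is *selectable* at $t_i$ if there are types $t_i^k$, agreeing with $t_i$ to order $k$, such that $R_i(t_i^k)=\{c_i^k\}$ and $c_i^k\to c_i$.

**Definition 5.** A strategy profile $\sigma$ is an *equilibrium* if $\sigma_i(t_i)$ is optimal for $t_i$ against $\sigma$, for all $i$ and $t_i$. It is a *generic equilibrium* if this holds generically.

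## 3 Uniqueness Results under Point Rationalizability

We maintain two assumptions.

**Assumption 1.** The opponents of each player $i$ are divided into sets $J_i^+$ and $J_i^-$. For $c_i'\ge c_i$, the difference $u_i(\theta,c_i',c_{-i})-u_i(\theta,c_i,c_{-i})$ is weakly increasing in $c_j$ if $j\in J_i^+$ and weakly decreasing in $c_j$ if $j\in J_i^-$.

**Assumption 2.** For each parameter and composite belief, exactly one choice is optimal.

The game has *strategic complements* if every $J_i^-$ is empty. Assumption 2 holds if each $u_i$ is strictly concave in $c_i$. We assume no order on the parameters, and $M_i$ need not have a greatest or least element.

For strategy profiles $\sigma,\tau$, let $B(\sigma,\tau)$ be the profile in which each type of player $i$ chooses optimally against $\sigma_j$ for $j\in J_i^+$ and $\tau_j$ for $j\in J_i^-$.

**Lemma 1.**

(a) *The functions $\theta_i\mapsto B_i(\sigma,\tau)(\theta_i,h_i)$ share one modulus of continuity. If $\sigma$ and $\tau$ are continuous, so is $B(\sigma,\tau)$. The operator $B$ preserves pointwise convergence of sequences.*

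(b) *$B$ is weakly increasing in its first argument and weakly decreasing in its second. For every $\varepsilon>0$ there is a $\delta>0$ such that $\sigma\le\sigma'+\delta$ and $\tau\ge\tau'-\delta$ imply $B(\sigma,\tau)<B(\sigma',\tau')+\varepsilon$.*

For rules $x,y$, the choice $B_i(x,y)(\theta_i,h_i)$ depends on $h_i$ only through its parameter belief $f_i$. We write it as $B_i(\theta_i,f_i;x,y)$.

**Definition 6.** For any two rules, ordered or not, let $\Phi(x,y)=(x',y')$, where
$$x_i'(\theta_i)=\min_{f_i\in M_i}B_i(\theta_i,f_i;x,y),\qquad y_i'(\theta_i)=\max_{f_i\in M_i}B_i(\theta_i,f_i;y,x).$$

Write $(x,y)\sqsubseteq(x',y')$ if $x'\le x$ and $y\le y'$. By Lemma 1, $\Phi$ preserves this order, is continuous under uniform convergence, and has equicontinuous values. Hence a pointwise limit of iterates of $\Phi$ is a uniform limit and a fixed point. In particular, the monotone limits
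$$(\underline p,\bar p)=\lim_k\Phi^k(\underline c,\bar c),\qquad (a,b)=\lim_k\Phi^k(\bar c,\underline c)$$
are the greatest and the least fixed point of $\Phi$. The first iteration is van Sloun's procedure in our setting. We call the second the *reversed procedure*. Neither refers to hierarchies, but both have a meaning in terms of them.

**Lemma 2.** *Each $R_i(t_i)$ is a nonempty interval $[\underline r_i(t_i),\bar r_i(t_i)]$. For every $i$ and $\theta_i$,*
$$\underline p_i=\min_{h_i}\underline r_i,\qquad \bar p_i=\max_{h_i}\bar r_i,\qquad a_i=\inf_{h_i}\bar r_i,\qquad b_i=\sup_{h_i}\underline r_i .$$

The proof shows that allowing random and correlated choice beliefs gives the same intervals, as in Moulin (1984). So $R$ is also interim correlated rationalizability (Dekel, Fudenberg and Morris, 2007).

**Theorem 1.** *Under Assumptions 1 and 2, exactly one of the following holds.*

(a) *We have $a\le b$, and $R_i(t_i)$ is generically a singleton.*

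(b) *For some $i$ and $\theta_i$ we have $b_i(\theta_i)<a_i(\theta_i)$, and $[b_i(\theta_i),a_i(\theta_i)]\subseteq R_i(\theta_i,h_i)$ for every hierarchy $h_i$.*

The idea is as follows. If $a\le b$, there are two hierarchies whose rationalizable intervals lie one above the other, up to a small overlap. Both intervals may be long. Attaching these two hierarchies as tails to each of the two gives four stacked intervals, and repeating this gives eight, and so on. All of them fit in $C_i$, so some become arbitrarily short. The short ones can then be attached as tails to any hierarchy.

The condition is simplest in van Sloun's setting with complements. Suppose that utility depends on the own parameter only, has increasing differences in $(c_i,\theta_i)$, and that $M_i$ has a least and a greatest element under stochastic dominance. All iterates are then increasing in the parameter, so the minimum and maximum in Definition 6 are attained at these two beliefs. The condition $a\le b$ then says that *the greatest equilibrium under the least beliefs lies below the least equilibrium under the greatest beliefs*.

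If $a\le b$, let $S_i(t_i)$ be the set of choices that survive elimination started from $[a,b]$.

**Theorem 2.** *Under Assumptions 1 and 2, a smallest robust refinement exists if and only if $a\le b$. In that case:*

(a) *The smallest robust refinement is $S$.*

(b) *A choice $c_i$ is selectable at $t_i$ if and only if $c_i\in S_i(t_i)$. If $c_i$ lies strictly between the endpoints of $S_i(t_i)$, then for every $k$ it is the only rationalizable choice of some type that agrees with $t_i$ to order $k$.*

(c) *Every rationalizable choice of every type is selectable if and only if $(a,b)=(\underline p,\bar p)$.*

Since $\underline p\le\bar p$, the Weinstein–Yildiz conclusion, in the form of Definition 4, therefore holds exactly when $\Phi$ has a single fixed point.

We now turn to equilibria, without assuming $a\le b$.

**Definition 7.** A *band* is a pair of rules $(x,y)$ with $x\le y$. It is *reversible* if $\Phi^k(y,x)\to(x,y)$.

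**Theorem 3.** *Under Assumptions 1 and 2:*

(a) *For a reversible band $(x,y)$, elimination started from $[x,y]$ generically leaves one choice. The least surviving choices form a generic equilibrium $\sigma^{x,y}$.*

(b) *Every generic equilibrium, and hence every equilibrium, is generically equal to $\sigma^{x,y}$ for exactly one reversible band.*

(c) *If $a\le b$, then $(a,b)$ is the only reversible band.*

(d) *If $f_i\mapsto B_i(\theta_i,f_i;z,z)$ is nonconstant on $M_i$ for every $i$, $\theta_i$ and rule $z$, then there are finitely many reversible bands.*

(e) *With strategic complements, each $\sigma^{x,y}$ is an equilibrium, a reversible band exists, and it is unique if and only if $a\le b$.*

## 4 Applications

In both applications the players have no private parameter, $\Theta_0=[\underline v,\bar v]$ with $0<\underline v<\bar v$, and $M_i=\Delta(\Theta_0)$. A rule is then one number for each player.

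### 4.1 Investment Model with Complementarities

Two players choose investments in a common interval, with utilities
$$u_i=c_i(\theta_0+c_j)-K(c_i),$$
where $K$ is strictly convex and continuously differentiable. Let $\gamma(c)=K'(c)-c$, and assume $\gamma(\underline c)<\underline v$ and $\gamma(\bar c)>\bar v$. If the expected parameter is $v$, the best reply $\psi_v(c)$ to $c$ is weakly increasing in $c$, and $\psi_v(c)-c$ has the sign of $v-\gamma(c)$. Hence
$$a=\max\gamma^{-1}(\underline v),\qquad b=\min\gamma^{-1}(\bar v).$$

Because $\psi_v$ is increasing, every fixed point of $\Phi$ is the same for both players. A band is reversible if $\psi_{\underline v}^k(y)\to x$ and $\psi_{\bar v}^k(x)\to y$. This means that $\gamma(x)=\underline v$, $\gamma(y)=\bar v$, and $\underline v<\gamma<\bar v$ in between. By Theorem 3, *the number of equilibria, up to generic equality, is the number of times that $\gamma$ crosses $[\underline v,\bar v]$ upwards*.

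For an example, let $C_i=[0,30]$, $\Theta_0=[1,2]$ and $K'(c)=\frac{11}{10}c+\frac12\sin c$, so that $\gamma(c)=\frac1{10}c+\frac12\sin c$. Best replies are interior and strictly increasing in the opponent's expected choice, so no type has a dominant choice.

From $\pi/2+2\pi m$ to $3\pi/2+2\pi m$, the function $\gamma$ falls by $1-\pi/10$. This exceeds its rise of $2\pi/10$ per period, so $\gamma(c)=v$ has at least three real solutions for every $v$. They all lie in $[10v-5,10v+5]$. Thus every commonly known common belief about $\theta_0$ gives at least three equilibria. Nevertheless $a\le15\le b$, and generic hierarchies have a unique rationalizable choice. Here $\underline p<a$, so $S$ is a proper refinement of rationalizability.

### 4.2 Cournot Model with Demand Uncertainty

There are $n\ge3$ firms. They choose quantities in $[0,\bar q]$, where $\bar q\ge\bar v$, and earn
$$u_i=q_i\Big(2\theta_0-\sum_{j=1}^nq_j\Big).$$
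Let $\rho=(n-1)/2$. An *$\varepsilon$-equilibrium* is a Borel profile of mixed strategies in which no type can gain more than $\varepsilon$ by deviating.

**Proposition 1.**

(a) *If $\bar v>\rho\underline v$, the rationalizable quantity is generically unique, and every rationalizable quantity is selectable. Up to generic equality there is exactly one generic equilibrium.*

(b) *If $\bar v\le\rho\underline v$, every quantity in $[0,\underline v]$ is rationalizable for every type. There is no generic equilibrium, and hence no equilibrium.*

(c) *If $\bar v<\rho\underline v$, there is no $\varepsilon$-equilibrium for sufficiently small $\varepsilon>0$.*

We claim no novelty for the threshold as a statement about rationalizability; see the Cournot analysis of Chen, Takahashi and Xiong (2022). The new statements are those about equilibria. For instance, with four firms, a Borel equilibrium fails to exist whenever $1<\bar v/\underline v\le3/2$.

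## 5 Discussion and Conclusion

The dichotomy fails without Assumption 1. Take two players with $C_i=[0,3]$, $\Theta_0=[0,2]$, unrestricted beliefs, and $u_i=-(c_i-\theta_0-\sin^2\pi c_j)^2$. The function $\sin^2\pi c$ maps every closed interval of length one onto $[0,1]$. By induction, a type whose expectation of $\theta_0$ is $v$ has rationalizable set $[v,v+1]$. No choice is rationalizable for all types, and yet no type has a unique one.

Our notion of genericity is topological and refers to the product topology. We do not impose a common prior, and the nearby types in Theorem 2 need not have one. With substitutes, Theorem 3 does not say whether a generic equilibrium can be modified on a meager set to become an equilibrium. Finally, we use one-dimensional choices to ensure that a single belief attains each bound in Definition 6, and unique optimal choices to ensure that small overlaps stay small. We leave games without these two properties open.

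## 6 Appendix

### Proof of Lemma 1

The composite beliefs of player $i$ form a compact set. By Assumption 2 and the maximum theorem, the optimal choice is a uniformly continuous function of the parameter and the composite belief. This gives the common modulus. The induced composite belief is Borel in $h_i$, and it is continuous in $h_i$ if the strategies are continuous. By dominated convergence, it converges when the strategies converge pointwise. This proves (a).

For (b), let $\theta_{-i}$, $X$ and $Y$ be random variables on one probability space, where $\theta_{-i}$ has its law in $M_i$ and $X,Y\in C_{-i}$. Suppose that $X_j\le Y_j$ for $j\in J_i^+$ and $X_j\ge Y_j$ for $j\in J_i^-$. Let $c$ be optimal against $X$ and $c'$ against $Y$. If $c>c'$, then Assumptions 1 and 2 give
$$E[u_i(\theta,c,Y)-u_i(\theta,c',Y)]\ge E[u_i(\theta,c,X)-u_i(\theta,c',X)]>0,$$
a contradiction. This proves monotonicity.

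For the last claim, replace $\sigma$ by $\min(\sigma,\sigma')$ and $\tau$ by $\max(\tau,\tau')$. This moves each choice by at most $\delta$. With the maximum metric on products, it moves each composite belief by at most $\delta$ in the Prokhorov metric. Uniform continuity and monotonicity now give the claim. ∎

### Auxiliary Lemmas

Define
$$W^0(\sigma,\tau)=\sigma,\qquad W^{k+1}(\sigma,\tau)=B\big(W^k(\sigma,\tau),W^k(\tau,\sigma)\big).$$
By induction, Lemma 1 holds for each $W^k$ with $k\ge1$, with the same modulus and with $\delta$ depending on $k$. A function is *regular* if it obeys this modulus in $\theta_i$. Infima, suprema and pointwise limits of regular functions are regular. We often omit player indices. Extrema over $h$ are taken for each player and parameter separately.

An *assignment* $g$ consists of Borel maps $g_j:\Theta_j\to H_j$. We write $\sigma g$ for the profile $\theta_j\mapsto\sigma_j(\theta_j,g_j(\theta_j))$, which ignores hierarchies.

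We obtain assignments by *patching*. Suppose that for each $\theta_j$ some finite list of hierarchies satisfies finitely many strict inequalities whose sides are continuous in $\theta_j$. The same list works in a neighborhood of $\theta_j$. By compactness, there are finitely valued assignments, using only hierarchies from these lists, that satisfy the inequalities at every $\theta_j$.

**Lemma 3.** *For all rules $x,y$ and all $k$,*
$$\Phi^k(x,y)=\Big(\min_hW^k(x,y),\ \max_hW^k(y,x)\Big).$$

*Proof.* The extrema exist by continuity, and the case $k=0$ is trivial. Write $(x^k,y^k)=\Phi^k(x,y)$ and assume the claim for $k$. Monotonicity gives $W^{k+1}(x,y)\ge B(x^k,y^k)\ge x^{k+1}$.

Conversely, fix $i$, $\theta_i$ and $\varepsilon$, and take $\delta$ from Lemma 1(b). Let $f_i$ attain the minimum that defines $x_i^{k+1}(\theta_i)$. By patching, there are assignments with $W^k(x,y)g<x^k+\delta$ and $W^k(y,x)g'>y^k-\delta$. Let $h_i$ draw the parameters from $f_i$, and give opponent $j$ the hierarchy $g_j(\theta_j)$ if $j\in J_i^+$ and $g_j'(\theta_j)$ if $j\in J_i^-$. Then $W_i^{k+1}(x,y)(\theta_i,h_i)<x_i^{k+1}(\theta_i)+\varepsilon$. The maximum is treated symmetrically. ∎

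A band is *invariant* if $\Phi(x,y)\sqsubseteq(x,y)$. This is an interval version of closure under rational behavior (Basu and Weibull, 1991). The band $(\underline c,\bar c)$ is invariant. So is every reversible band, since it is a fixed point.

**Lemma 4.** *Let $(x,y)$ be an invariant band. Then $W^k(x,y)$ increases to a lower semicontinuous profile $\underline\sigma$, and $W^k(y,x)$ decreases to an upper semicontinuous profile $\bar\sigma$. Both are regular, $x\le\underline\sigma\le\bar\sigma\le y$, and*
$$\underline\sigma=B(\underline\sigma,\bar\sigma),\qquad\bar\sigma=B(\bar\sigma,\underline\sigma).\tag{1}$$
*Elimination started from $[x,y]$ leaves $[\underline\sigma,\bar\sigma]$. Moreover,*
$$\lim_k\Phi^k(x,y)=(\min_h\underline\sigma,\max_h\bar\sigma),\qquad\lim_k\Phi^k(y,x)=(\inf_h\bar\sigma,\sup_h\underline\sigma).\tag{2}$$

*Proof.* Invariance gives $x\le W^1(x,y)\le W^1(y,x)\le y$. By monotonicity, the intervals $[W^k(x,y),W^k(y,x)]$ are nonempty and nested. Their endpoints are continuous, so Lemma 1(a) gives the claims up to and including (1).

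Suppose that round $k$ of elimination leaves the $k$-th of these intervals. By the comparison in the proof of Lemma 1(b), every best reply to choices in these intervals lies in the next interval, even if those choices are random and correlated. Each endpoint of the next interval is a best reply to an admissible strategy profile. Pointwise convex combinations of these two profiles are admissible, and the best reply varies continuously with the weight. Hence the whole interval is attained.

The second formula in (2) follows from Lemma 3 by exchanging two infima and two suprema. For the first, fix $i$ and $\theta_i$, and let $z=\lim_k\min_hW^k(x,y)$. Clearly $\underline\sigma\ge z$. The sets $\{h:W^k(x,y)\le z\}$ are nonempty, compact and nested, and $\underline\sigma=z$ on their intersection. The maximum is treated symmetrically. ∎

Given Borel sets $D_j\subseteq H_j$, a hierarchy of player $i$ is *concentrated on $D$* if it gives probability one to the event that $h_j\in D_j$ for all $j\ne i$. The next lemma replaces the tail of a hierarchy.

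**Lemma 5.** *Suppose that, for each $i$, every hierarchy concentrated on $D$ belongs to $D_i$. Suppose also that $\sigma=B(\sigma,\tau)$ and $\tau=B(\tau,\sigma)$ at all types with such a hierarchy. Let $g,g'$ be assignments with values in $D$. Then for each $k$ there are Borel maps $\Gamma_i^k[g,g']:T_i\to\Theta_i\times D_i$ such that $t'=\Gamma^k[g,g']t$ agrees with $t$ to order $k$, and*
$$\sigma(t')=W^k(\sigma g,\tau g')(t),\qquad\tau(t')=W^k(\tau g,\sigma g')(t).\tag{3}$$

*Proof.* We use induction on $k$, for all pairs of assignments at once. For $k=0$, put $\Gamma_i^0[g,g'](\theta_i,h_i)=(\theta_i,g_i(\theta_i))$.

Next put $\Gamma_i^{k+1}[g,g'](\theta_i,h_i)=(\theta_i,h_i')$. Here $h_i'$ is the image of $h_i$ under the map that keeps $\theta_0$, applies $\Gamma_j^k[g,g']$ for $j\in J_i^+$, and applies $\Gamma_j^k[g',g]$ for $j\in J_i^-$. Taking image measures is a Borel operation. The projections on $T_j^k$ are preserved, so $h_i'\in H_i$ and the two types agree to order $k+1$. Also, $h_i'$ is concentrated on $D$ and hence lies in $D_i$.

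Therefore $\sigma_i(\theta_i,h_i')=B_i(\sigma,\tau)(\theta_i,h_i')$. By the induction hypothesis, this is the optimal choice of $(\theta_i,h_i)$ against $W_j^k(\sigma g,\tau g')$ for $j\in J_i^+$ and $W_j^k(\tau g',\sigma g)$ for $j\in J_i^-$. That choice is $W_i^{k+1}(\sigma g,\tau g')(\theta_i,h_i)$. Exchanging $\sigma$ and $\tau$ gives the other formula. ∎

**Lemma 6.** *In the setting of Lemma 4, suppose that $\inf_h\bar\sigma\le\sup_h\underline\sigma$ for every player and parameter. Then $\underline\sigma=\bar\sigma$ generically.*

*Proof.* By (1), Lemma 5 applies to $(\underline\sigma,\bar\sigma)$ with $D=H$. An *$\varepsilon$-ladder of length $m$* at $(i,\theta_i)$ is a list of types $t^1,\dots,t^m$ of player $i$, all with parameter $\theta_i$, such that
$$\bar\sigma(t^l)<\underline\sigma(t^{l+1})+\varepsilon\qquad(1\le l<m).$$
Let $L(m)$ be the statement that such a ladder exists for all $i$, $\theta_i$ and $\varepsilon>0$. The statement $L(1)$ is trivial.

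*Step 1: $L(m)$ implies $L(2m)$.* Fix $i$, $\theta_i$ and $\varepsilon$. By hypothesis there are types $t^-,t^+$ with parameter $\theta_i$, and a $k\ge1$, such that
$$W^k(y,x)(t^-)<W^k(x,y)(t^+)+\varepsilon.\tag{4}$$
Take $\delta$ from Lemma 1(b) for $W^k$ and $\varepsilon$. By $L(m)$ and patching, there are assignments $g^1,\dots,g^m$ with $\bar\sigma g^l<\underline\sigma g^{l+1}+\delta$ for $l<m$. Define
$$t^{\pm,l}=\Gamma^k[g^l,g^{m+1-l}]\,t^\pm\qquad(1\le l\le m).$$
For $l<m$, formula (3) and the choice of $\delta$ give
$$\bar\sigma(t^{\pm,l})=W^k(\bar\sigma g^l,\underline\sigma g^{m+1-l})(t^\pm)<W^k(\underline\sigma g^{l+1},\bar\sigma g^{m-l})(t^\pm)+\varepsilon=\underline\sigma(t^{\pm,l+1})+\varepsilon.$$
Since $x\le\underline\sigma\le\bar\sigma\le y$, formulas (3) and (4) also give
$$\bar\sigma(t^{-,m})\le W^k(y,x)(t^-)<W^k(x,y)(t^+)+\varepsilon\le\underline\sigma(t^{+,1})+\varepsilon.$$
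So $t^{-,1},\dots,t^{-,m},t^{+,1},\dots,t^{+,m}$ is an $\varepsilon$-ladder of length $2m$.

*Step 2: some intervals are short.* Summing along an $\varepsilon$-ladder gives
$$\sum_{l=1}^m\big(\bar\sigma(t^l)-\underline\sigma(t^l)\big)\le\bar c_i-\underline c_i+(m-1)\varepsilon.$$
By Step 1, $m$ can be arbitrarily large and $\varepsilon$ arbitrarily small. Hence $\inf_h(\bar\sigma-\underline\sigma)=0$ for every player and parameter.

*Step 3: short intervals are dense.* Fix a type $t$, an order $k\ge1$ and $\varepsilon>0$, and take $\delta$ for $W^k$ and $\varepsilon$. By Step 2 and patching, there is an assignment with $\bar\sigma g<\underline\sigma g+\delta$. The type $t'=\Gamma^k[g,g]t$ agrees with $t$ to order $k$, and
$$\bar\sigma(t')-\underline\sigma(t')=W^k(\bar\sigma g,\underline\sigma g)(t)-W^k(\underline\sigma g,\bar\sigma g)(t)<\varepsilon.$$
So for each $\theta_i$, the set $\{h_i:\bar\sigma_i(\theta_i,h_i)-\underline\sigma_i(\theta_i,h_i)<\varepsilon\}$ is dense. It is open by semicontinuity.

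Intersect these sets over rational $\varepsilon>0$ and over a countable dense set of parameters. By Baire's theorem the result is a dense $G_\delta$. By regularity, $\underline\sigma_i=\bar\sigma_i$ on it for all parameters. ∎

**Lemma 7.** *If each $G_j\subseteq H_j$ is a dense $G_\delta$, then the hierarchies concentrated on $G$ form a dense $G_\delta$ in each $H_i$.*

*Proof.* The event in question is a countable intersection of open sets $O_m$, and each set $\{h_i:h_i(O_m)>1-1/l\}$ is open. So the hierarchies concentrated on $G$ form a $G_\delta$.

For density, take finitely valued Borel maps $H_j\to G_j$ that move each point by less than $1/m$. Apply them to the opponents' hierarchies and keep all parameters. The images of a given $h_i$ lie in $H_i$, are concentrated on $G$, and converge to $h_i$ as $m\to\infty$. ∎

### Proof of Lemma 2

Apply Lemma 4 to the band $(\underline c,\bar c)$. ∎

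### Proof of Theorem 1

If $a\le b$, then Lemma 2 gives $\inf_h\bar r\le\sup_h\underline r$, and Lemma 6 gives (a). Otherwise $b_i(\theta_i)<a_i(\theta_i)$ for some $i$ and $\theta_i$. By Lemma 2, $\underline r\le b$ and $a\le\bar r$ at every type, which gives (b). ∎

### Proof of Theorem 2

The correspondences $[\underline r,\min(\bar r,b)]$ and $[\max(\underline r,a),\bar r]$ have nonempty values by Lemma 2. They have closed graphs by semicontinuity, so they are robust refinements. If $b_i(\theta_i)<a_i(\theta_i)$, they are disjoint at all types with parameter $\theta_i$, and no smallest robust refinement exists.

From now on let $a\le b$. Then $(a,b)$ is an invariant band. By Lemma 4, $S=[\underline s,\bar s]$, where $W^k(a,b)\uparrow\underline s$ and $W^k(b,a)\downarrow\bar s$. This correspondence has nonempty values and a closed graph, and it is contained in $R$. So it is a robust refinement.

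A robust refinement equals $R$ wherever $R$ is a singleton. Since its graph is closed, it contains every selectable choice. Parts (a) and (b) therefore follow once we construct the types in (b) for each $c_i\in S_i(t_i)$.

Fix $t=t_i$, $k\ge1$ and $\varepsilon>0$, and take $\delta$ for $W^k$ and $\varepsilon$. Let $G$ be the dense sets given by Theorem 1, and write $r$ for the common value of $\underline r$ and $\bar r$ wherever they coincide. For each parameter, the sets $\{h:\bar r<a+\delta\}$ and $\{h:\underline r>b-\delta\}$ are open and nonempty, so they meet $G$. By patching, there are assignments with values in $G$ such that $rg<a+\delta$ and $rg'>b-\delta$.

Apply Lemma 5 to $(\underline r,\bar r)$ with $D=H$. By (3), every type in the range of any $\Gamma^l[g,g']$ or $\Gamma^l[g',g]$ has a unique rationalizable choice. For $t'=\Gamma^k[g,g']t$ and $t''=\Gamma^k[g',g]t$ we get
$$r(t')<W^k(a,b)(t)+\varepsilon\le\underline s(t)+\varepsilon,\qquad r(t'')>W^k(b,a)(t)-\varepsilon\ge\bar s(t)-\varepsilon.$$

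Now mix the hierarchies of $t'$ and $t''$, as measures, with weights $1-\lambda$ and $\lambda$. The resulting type $t^\lambda$ lies in $T_i$ and agrees with $t$ to order $k$. It gives probability one to opponents' types with $\underline r=\bar r$, so (1) gives $\underline r(t^\lambda)=\bar r(t^\lambda)$.

The function $\lambda\mapsto r(t^\lambda)$ is both lower and upper semicontinuous. Its range is thus an interval, and it contains a point below $\underline s(t)+\varepsilon$ and a point above $\bar s(t)-\varepsilon$. Hence it contains a point within $\varepsilon$ of $c_i$. If $\underline s(t)<c_i<\bar s(t)$ and $\varepsilon$ is small, it contains $c_i$ itself. This proves (a) and (b).

For (c), we must show that $S=R$ if and only if $(a,b)=(\underline p,\bar p)$. By (2), $(a,b)=(\min_h\underline s,\max_h\bar s)$. So $S=R$ implies the equality, by Lemma 2. Conversely, the equality gives $a\le\underline r$ and $\bar r\le b$. Then (1) yields $\underline r=W^k(\underline r,\bar r)\ge W^k(a,b)$ for all $k$, so $\underline r\ge\underline s$. Likewise $\bar r\le\bar s$, and $S=R$. ∎

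### Proof of Theorem 3

**Part (a).** Let $\underline\sigma,\bar\sigma$ be the profiles of Lemma 4 for a reversible band, so that $\sigma^{x,y}=\underline\sigma$. By (2),
$$\inf_h\bar\sigma=x\le y=\sup_h\underline\sigma.\tag{5}$$
Lemma 6 gives dense $G_\delta$ sets $G$ on which $\underline\sigma=\bar\sigma$. At every hierarchy concentrated on $G$ we have $\underline\sigma=B(\underline\sigma,\bar\sigma)=B(\underline\sigma,\underline\sigma)$. By Lemma 7, $\underline\sigma$ is a generic equilibrium.

**Part (b).** We first prove uniqueness. By (5), for each parameter and $\varepsilon>0$, the open sets $\{h:\bar\sigma<x+\varepsilon\}$ and $\{h:\underline\sigma>y-\varepsilon\}$ are nonempty. So $x$ and $y$ are the infimum and supremum of $\sigma^{x,y}$ over any dense set of hierarchies. Two reversible bands with generically equal profiles therefore coincide.

Now let $\sigma$ be a generic equilibrium. We construct its band in three steps.

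*Step 1: restriction.* A Borel real function on a compact metric space has a continuous restriction to some dense $G_\delta$ (Kechris, 1995, Theorem 8.38). Apply this to $\sigma_i(\theta_i,\cdot)$ for each $\theta_i$ in a countable dense set $\Theta_i'$. Intersect the resulting sets with one on which the equilibrium condition holds. This gives dense $G_\delta$ sets $G_i^0$. On $\Theta_i\times G_i^0$ we have $\sigma=B(\sigma,\sigma)$. The restriction of $\sigma_i$ to this set is therefore regular, and hence jointly continuous.

Let $G_i^{m+1}$ consist of the hierarchies in $G_i^m$ that are concentrated on $G^m$, and put $G_i=\bigcap_mG_i^m$. By Lemma 7, $G_i$ is a dense $G_\delta$. Each of its elements is concentrated on $G$.

*Step 2: extension.* Let $D_i$ be the set of $h_i\in H_i$ at which the restriction of $\sigma_i(\theta_i,\cdot)$ to $G_i$ has oscillation zero for every $\theta_i\in\Theta_i'$. This is a $G_\delta$ that contains $G_i$. By regularity, the restriction of $\sigma_i$ to $\Theta_i\times G_i$ extends by limits to a regular continuous function $\sigma_i^*$ on $\Theta_i\times D_i$. Put $\sigma_i^*=\underline c_i$ elsewhere.

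Let $h_i$ be concentrated on $D$, and let $h_i^m\in G_i$ be any sequence converging to $h_i$. All these measures are carried by $Z=\Theta_0\times\prod_{j\ne i}(\Theta_j\times D_j)$. By the portmanteau criterion for open sets, they also converge weakly as measures on $Z$. The opponents' strategies in $\sigma^*$ are continuous on $Z$, so the induced composite beliefs converge. Each $h_i^m$ is concentrated on $G$, where $\sigma=\sigma^*$. For every $\theta_i$ we thus obtain
$$\sigma_i(\theta_i,h_i^m)=B_i(\sigma^*,\sigma^*)(\theta_i,h_i^m)\longrightarrow B_i(\sigma^*,\sigma^*)(\theta_i,h_i).$$
The limit does not depend on the sequence. Hence $h_i\in D_i$, and $\sigma^*=B(\sigma^*,\sigma^*)$ at $(\theta_i,h_i)$. So Lemma 5 applies to $D$ and the pair $(\sigma^*,\sigma^*)$.

*Step 3: the band.* Define regular rules by
$$x_i(\theta_i)=\inf_{h_i\in D_i}\sigma_i^*(\theta_i,h_i),\qquad y_i(\theta_i)=\sup_{h_i\in D_i}\sigma_i^*(\theta_i,h_i).$$
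By patching, there are assignments $g,g'$ with values in $D$ such that $\sigma^*g$ and $\sigma^*g'$ are uniformly as close to $x$ and $y$ as we wish. Apply (3) and Lemma 1(b) to $\Gamma^k[g,g']$ and $\Gamma^k[g',g]$. For every type $t$, order $k\ge1$ and $\varepsilon>0$, this shows that each of $W^k(x,y)(t)$ and $W^k(y,x)(t)$ is within $\varepsilon$ of the value of $\sigma^*$ at some type in $\Theta_i\times D_i$ that agrees with $t$ to order $k$.

This has two consequences. First, by the definition of $x$ and $y$,
$$x\le W^k(x,y)\le y,\qquad x\le W^k(y,x)\le y\qquad\text{at all types.}\tag{6}$$
Second, taking $\varepsilon=1/k$ and using the continuity of $\sigma^*$,
$$W^k(x,y)\to\sigma^*,\qquad W^k(y,x)\to\sigma^*\qquad\text{on each }\Theta_i\times D_i.\tag{7}$$

By (6), $\min_hW^k(y,x)\ge x$. By (7), its upper limit is at most the infimum of $\sigma^*$ over $D$, which is $x$. Thus $\min_hW^k(y,x)\to x$, and likewise $\max_hW^k(x,y)\to y$. By Lemma 3, $(x,y)$ is reversible. By (7), $\sigma^{x,y}=\sigma^*=\sigma$ on each $\Theta_i\times G_i$.

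**Part (c).** We first note that *two reversible bands $(x,y)$ and $(x',y')$ with $x'\le y$ and $x\le y'$ coincide*. Indeed, these inequalities say that $(y,x)\sqsubseteq(x',y')$. Iterating $\Phi$ gives $(x,y)\sqsubseteq(x',y')$, and the converse follows by symmetry.

If $a\le b$, then $(\bar c,\underline c)\sqsubseteq(b,a)\sqsubseteq(a,b)$. Iterating $\Phi$ shows that $(a,b)$ is reversible. Any reversible band $(x,y)$ is a fixed point, so $x\le a\le b\le y$. By the observation above, it equals $(a,b)$.

**Part (d).** Suppose that there are infinitely many reversible bands. They are regular, so by the Arzelà–Ascoli theorem a sequence of distinct ones converges uniformly to a band $(x,y)$, which is a fixed point. For every $i$ and $\theta_i$,
$$x_i(\theta_i)\le\min_{f_i}B_i(\theta_i,f_i;x,x)<\max_{f_i}B_i(\theta_i,f_i;x,x)\le y_i(\theta_i).$$
By compactness, $y-x$ is bounded away from zero. Any two sufficiently late bands in the sequence then satisfy the inequalities in the observation of part (c). So they coincide, a contradiction.

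**Part (e).** With complements, $B$ ignores its second argument. So (1) says that $\sigma^{x,y}$ is an equilibrium. Also $\Phi(x,y)=(\underline\Phi x,\bar\Phi y)$ for increasing operators $\underline\Phi\le\bar\Phi$.

Since $\underline\Phi b\le\bar\Phi b=b$, the sequence $\underline\Phi^kb$ decreases to a rule $x\le b$. Since $\bar\Phi^k\underline c\le\bar\Phi^kx\le b$, we have $\bar\Phi^kx\to b$. So $(x,b)$ is reversible. Symmetrically, there is a reversible band $(a,y)$. If there is only one reversible band, then $a=x\le b$. The converse is part (c). ∎

### Proof of Proposition 1

Assumptions 1 and 2 hold, with all opponents in $J_i^-$. Writing $z^+=\max(z,0)$, the operator $\Phi$ is given by
$$x_i'=\Big(\underline v-\tfrac12\sum_{j\ne i}y_j\Big)^+,\qquad y_i'=\Big(\bar v-\tfrac12\sum_{j\ne i}x_j\Big)^+.$$

We first show that $(0,\bar v)$ is the only fixed point with $x\le y$. Take such a fixed point, let $x_i$ be the largest coordinate of $x$, and suppose that $x_i>0$. Put $X=\sum_jx_j$, $w_j=y_j-x_j$ and $w=\sum_{j\ne i}w_j\ge0$. The equation for $x_i$ reads $x_i+X+w=2\underline v$. The equation for $y_j$ gives
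$$2w_j\ge2\bar v-X-x_j\ge2\bar v-X-x_i=2(\bar v-\underline v)+w>w.$$
Summing over $j\ne i$ gives $2w>(n-1)w\ge2w$, which is impossible. So $x=0$ and $y=\bar v$. In particular, $(\underline p,\bar p)=(0,\bar v)$.

The reversed procedure is symmetric across firms, and its first round gives $(\underline v,0)$.

**Part (a).** Since $a\le\underline v$, we have $b=\bar v-\rho a>0$. If $a>0$, then $a=\underline v-\rho b$, and so
$$(\rho^2-1)a=\rho\bar v-\underline v>(\rho^2-1)\underline v.$$
This is impossible, because $\rho\ge1$ and $a\le\underline v$. Hence $(a,b)=(0,\bar v)=(\underline p,\bar p)$, and Theorems 1–3 apply.

**Part (b).** Now $(\underline v,0)$ is a fixed point, so $(a,b)=(\underline v,0)$. Lemma 2 gives the first claim. Also $\Phi(\bar v,0)=(\underline v,0)$, so the only candidate $(0,\bar v)$ is not reversible. By Theorem 3(b) there is no generic equilibrium.

**Part (c).** Take an $\varepsilon^2$-equilibrium, and let $\sigma_i$ be the mean quantity of firm $i$. If $q^*$ is optimal, then choosing $q$ loses at least $(q-q^*)^2$. By Jensen's inequality, $|\sigma-B(\sigma,\sigma)|\le\varepsilon$.

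Let $\Omega=\{\underline v,\bar v\}^{\mathbb N}$, and write $v\omega$ for the sequence $\omega$ preceded by $v$. Let $h_i(v\omega)$ be the hierarchy that is certain that $\theta_0=v$ and that each opponent $j$ has hierarchy $h_j(\omega)$. Order by order, this defines continuous maps $h_i:\Omega\to H_i$. The Borel functions $q_i=\sigma_i\circ h_i$ satisfy
$$\Big|q_i(v\omega)-\Big(v-\tfrac12\sum_{j\ne i}q_j(\omega)\Big)^+\Big|\le\varepsilon.$$
It follows that $d=\sup_{i,j,\omega}|q_i(\omega)-q_j(\omega)|$ satisfies $d\le d/2+2\varepsilon$, so $d\le4\varepsilon$. With $q=q_1$ and $\eta=(1+4\rho)\varepsilon$, we get
$$|q(v\omega)-(v-\rho q(\omega))^+|\le\eta.\tag{8}$$

Let $\varepsilon$ be so small that $2\eta<\bar v-\underline v$, $\eta<\bar v/\rho$ and $(1+\rho)\eta\le\underline v-\bar v/\rho$. Call $\omega$ *low* if $q(\omega)\le\eta$ and *high* if $q(\omega)\ge\bar v/\rho$. By (8), prefixing either symbol turns a low sequence into a high one, and a high sequence into a low one.

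Take a dense $G_\delta$ in $\Omega$ on which the restriction of $q$ is continuous. Intersect its preimages under all maps that prefix a finite word, including the empty word. The result is a dense $G_\delta$ set $G$ that is closed under prefixing.

Let $x$ and $y$ be the infimum and supremum of $q$ on $G$. If $\rho y\le\underline v$, then (8) gives $x\le\underline v-\rho y+\eta$ and $y\ge\bar v-\rho x-\eta$. These imply $y-x>\rho(y-x)$, which is impossible. So some $\omega'\in G$ has $\rho q(\omega')>\underline v$. Then $\omega=\underline v\omega'$ is low and $\underline v\omega$ is high.

For every finite word $\xi$, one of $\xi\omega$ and $\xi\underline v\omega$ is therefore low and the other is high. Let $\xi$ run through the initial segments of a point of $G$. Both sequences converge to that point within $G$, while their values under $q$ differ by at least $\bar v/\rho-\eta>0$. This contradicts the continuity of $q$ on $G$. ∎

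## References

Basu, K., & Weibull, J. W. (1991). Strategy subsets closed under rational behavior. *Economics Letters*, 36, 141–146.

Battigalli, P., & Siniscalchi, M. (2003). Rationalization and incomplete information. *Advances in Theoretical Economics*, 3(1).

Bulow, J. I., Geanakoplos, J. D., & Klemperer, P. D. (1985). Multimarket oligopoly: Strategic substitutes and complements. *Journal of Political Economy*, 93, 488–511.

Carlsson, H., & van Damme, E. (1993). Global games and equilibrium selection. *Econometrica*, 61, 989–1018.

Chen, Y.-C., Takahashi, S., & Xiong, S. (2022). Robust refinement of rationalizability with arbitrary payoff uncertainty. *Games and Economic Behavior*, 136, 485–504.

Dekel, E., Fudenberg, D., & Morris, S. (2007). Interim correlated rationalizability. *Theoretical Economics*, 2, 15–40.

Dubins, L. E., & Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. *Annals of Mathematical Statistics*, 37, 837–848.

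Friedenberg, A., & Meier, M. (2017). The context of the game. *Economic Theory*, 63, 347–386.

Guo, D., & Lakshmikantham, V. (1987). Coupled fixed points of nonlinear operators with applications. *Nonlinear Analysis*, 11, 623–632.

Hellman, Z. (2014). A game with no Bayesian approximate equilibria. *Journal of Economic Theory*, 153, 138–151.

Hopenhayn, H. A., & Prescott, E. C. (1992). Stochastic monotonicity and stationary distributions for dynamic economies. *Econometrica*, 60, 1387–1406.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Mertens, J.-F., & Zamir, S. (1985). Formulation of Bayesian analysis for games with incomplete information. *International Journal of Game Theory*, 14, 1–29.

Milgrom, P., & Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58, 1255–1277.

Moulin, H. (1984). Dominance solvability and Cournot stability. *Mathematical Social Sciences*, 7, 83–102.

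Penta, A. (2013). On the structure of rationalizability for arbitrary spaces of uncertainty. *Theoretical Economics*, 8, 405–430.

Simon, R. S. (2003). Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics*, 138, 73–92.

van Sloun, J. (2025). Rationalizability and monotonocity in games with incomplete information. arXiv preprint.

Van Zandt, T. (2010). Interim Bayesian Nash equilibrium on universal type spaces for supermodular games. *Journal of Economic Theory*, 145, 249–263.

Vives, X. (1990). Nash equilibrium with strategic complementarities. *Journal of Mathematical Economics*, 19, 305–321.

Weinstein, J., & Yildiz, M. (2007). A structure theorem for rationalizability with application to robust predictions of refinements. *Econometrica*, 75, 365–400.

Weinstein, J., & Yildiz, M. (2011). Sensitivity of equilibrium behavior to higher-order beliefs in nice games. *Games and Economic Behavior*, 72, 288–300.
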